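# A Short Convergence Proof for Joint Rate Control and Scheduling in Multihop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Lin and Shroff on dual-based rate control and scheduling. For a feasible problem with strictly concave utilities, we show that there is no duality gap, and that the user rates converge to the optimum whenever the stepsizes vanish and have an infinite sum. The proof applies one elementary inequality twice and does not need a Lagrange multiplier to exist. The theorem also asserts that optimal multipliers exist and that the implicit costs approach them. We prove this when links may be operated below their available rates, and also when the set of optimal multipliers is nonempty and bounded. Two examples show that these last assertions can fail otherwise.

## 1 Introduction

In a multihop wireless network, the rates that the users can sustain depend on how the interfering links are scheduled. Backpressure policies stabilize the network when these rates lie inside the capacity region [2, 3]. Lin and Shroff [1] showed how to choose the rates as well: the users and the scheduler solve separate problems, coordinated by one implicit cost per queue. Their main theorem [1, Proposition 1] states that there is no duality gap, that optimal costs induce the optimal rates, and that the costs and the rates converge under diminishing stepsizes.

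The proof in [1] follows the standard route. It obtains a multiplier as a subgradient of a perturbation function [4], derives complementary slackness, and then invokes a convergence theorem of Shor [5, Theorem 2.3]. Every later step thus depends on the set $\Phi$ of optimal multipliers, which Shor's theorem requires to be nonempty and bounded. Neither property follows from the assumptions stated in [1].

In this work, we reverse the order of the argument and study the iteration first. The usual one-step distance inequality shows both that the dual value repeatedly comes close to the primal optimum, and that it cannot climb far afterwards. Strong duality and the convergence of the rates follow at once. No separation theorem, complementary slackness or external convergence theorem is used, and the existence of multipliers becomes a corollary of a bound on the costs.

Two assertions of [1, Proposition 1] are false in the generality in which they are printed: $\Phi$ can be empty, and the costs can stay away from a nonempty $\Phi$. We prove both assertions under either of two conditions. One is that $\Phi$ be nonempty and bounded, as the original proof requires. The other is *free disposal*, meaning that a link may carry less than its available rate. It holds in both radio models of [1] and allows $\Phi$ to be unbounded. All other assertions are proved with no added condition.

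The ingredients of our proof have the following sources. Averaging the primal responses, as in Lemma 1, is classical [6, 7], and so is proving a minimax theorem by running an algorithm [8]. The idea of Lemma 2, which uses last visits to levels, their midpoints and obtuse angles, is due to Beretta, Cesari, Colomboni and Paudice [9]. They bound the last iterate of the subgradient method with a constant stepsize in finite dimension. We allow variable stepsizes and shorten their argument: wider levels remove their two-step estimate, and the pigeonhole principle replaces their linear-independence lemma. Our constant is exponential in the dimension, whereas theirs is linear, but this does not affect convergence. Finally, our queue bound under free disposal uses an invariant on sets of queues of the kind found in adversarial load balancing [10]. Deterministic bounds for a modified backpressure rule appear in [11].

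Section 2 recalls the model, and Section 3 states the results. Section 4 examines free disposal and gives the two counterexamples. We conclude in Section 5. The main proofs are in the Appendix.

## 2 The System Model

We use the model of [1]. Let $\mathcal L$ be the finite set of links, and let $\mathcal R$ be the nonempty set of nonnegative link-rate vectors that the feasible power assignments produce. Its convex hull $\mathrm{Co}(\mathcal R)$ is compact. Each of finitely many users $s$ sends at a rate $x_s\in[0,M_s]$ from node $f_s$ to node $d_s\ne f_s$. The utility $U_s$ is strictly concave, non-decreasing and continuously differentiable on $[0,M_s]$. Write $F(\vec x)=\sum_sU_s(x_s)$.

A *queue* is a pair $(i,d)$, where $d$ is the destination of some user and $i\neq d$ is a node. Let $n$ be the number of queues. Let $r^d_{ij}$ be the rate that link $(i,j)$ gives to destination $d$, and let $\vec R=[r^d_{ij}]$. The decisions $\vec z=(\vec x,\vec R)$ range over the compact convex set

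$$Z=\Big\{(\vec x,\vec R):\ 0\le x_s\le M_s,\quad r_{ij}^d\ge0,\quad \big[\textstyle\sum_d r^d_{ij}\big]\in \mathrm{Co}(\mathcal R)\Big\}.$$

The net input to queue $(i,d)$ is the linear function

$$g_i^d(\vec z)=\sum_{s:f_s=i,\,d_s=d}x_s+\sum_{j:(j,i)\in\mathcal L}r^d_{ji}-\sum_{j:(i,j)\in\mathcal L}r^d_{ij}.$$

Fix $G>0$ such that the Euclidean norm $\|\vec g(\vec z)\|$ is at most $G$ on $Z$. The rate control problem is

$$\max\ F(\vec x)\quad\text{subject to}\quad \vec z\in Z,\quad \vec g(\vec z)\le0. \tag{1}$$

As in [1], we take (1) to be feasible, which is automatic if $0\in\mathcal R$. Let $\vec z^{\,*}=(\vec x^{\,*},\vec R^*)$ be an optimal point and let $F^*=F(\vec x^{\,*})$. By strict concavity, $\vec x^{\,*}$ is unique.

We say that the network has *free disposal* if $\vec r\in\mathrm{Co}(\mathcal R)$ and $0\le\vec r\,'\le\vec r$ imply $\vec r\,'\in\mathrm{Co}(\mathcal R)$. This property is assumed only where stated.

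## 3 The Solution

### 3.1 The Route-Independent Case

Give each queue an implicit cost $q_i^d\ge0$, and put $q_d^d=0$. The Lagrangian and the dual function are

$$L(\vec z,\vec q)=F(\vec x)-\vec q^{\,T}\vec g(\vec z),\qquad D(\vec q)=\max_{\vec z\in Z}L(\vec z,\vec q).$$

The maximization splits into a problem for each user and a scheduling problem:

$$\max_{0\le x_s\le M_s}\ U_s(x_s)-x_sq_{f_s}^{d_s}, \tag{2}$$

$$\max_{\vec R\ge0,\ [\sum_dr^d_{ij}]\in\mathrm{Co}(\mathcal R)}\ \sum_d\sum_{(i,j)\in\mathcal L}r_{ij}^d\,(q_i^d-q_j^d). \tag{3}$$

Let $\Phi$ be the set of minimizers of $D$ over $\vec q\ge0$, and let $\rho(\vec q,\Phi)$ be the distance from $\vec q$ to $\Phi$. The algorithm of [1] is as follows.

**The Node-Centric Solution:** Start from any $\vec q(0)\ge0$. At time $t$, let $\vec z(t)=(\vec x(t),\vec R(t))$ solve (2) and (3) with $\vec q=\vec q(t)$, breaking ties arbitrarily. With a stepsize $h_t>0$, set

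$$\vec q(t+1)=\big[\vec q(t)+h_t\,\vec g(\vec z(t))\big]^+. \tag{4}$$

The main theorem concerns stepsizes that satisfy

$$h_t\to0\quad\text{and}\quad\textstyle\sum_th_t=\infty. \tag{5}$$

We state it with the two assertions that need an additional condition collected in part d). The proof is in Appendix A.

**Proposition 1**

*a) There is no duality gap: $\inf_{\vec q\ge0}D(\vec q)=F^*$.*

*b) If $\vec q\in\Phi$ and $\vec x$ solves (2), then $\vec x=\vec x^{\,*}$.*

*c) Under (5), $D(\vec q(t))\to F^*$ and $\vec x(t)\to\vec x^{\,*}$.*

*d) Suppose that the network has free disposal, or that $\Phi$ is nonempty and bounded. Then the infimum in a) is attained, and $\rho(\vec q(t),\Phi)\to0$ under (5).*

#### 3.1.1 The Joint Scheduling Policy

With a constant stepsize $h$, the queue lengths in [1] obey $\vec Q(t+1)=[\vec Q(t)+\vec g(\vec z(t))]^+$. Hence $\vec Q(t)=\vec q(t)/h$ at all times if this holds initially. Stability for small $h$ is the subject of [1, Proposition 2]. Under either condition of part d), the next result gives stability for every $h>0$. The proof is in Appendix B.

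**Proposition 2** *Let $h_t\le h$ for all $t$. If $\Phi$ is nonempty and bounded, then $\vec q(t)$ is bounded. If the network has free disposal, then*

$$q_i^d(t)\le K+3nGh\quad\text{for all queues }(i,d)\text{ and all }t,$$

*where $K$ is the largest of the slopes $U_s'(0)$ and the initial costs $q_i^d(0)$.*

### 3.2 The Route-Dependent Case

The proof of parts a)–c) uses only four facts: $Z$ is compact and convex, $\vec g$ is linear, $F$ is continuous and strictly concave in $\vec x$, and (1) is feasible. It therefore also covers the link-centric algorithm of [1].

In that algorithm, $x_{sv}\ge0$ is the rate of user $s$ on path $v$, with $\sum_vx_{sv}\le M_s$. The link capacities are $\vec c\in\mathrm{Co}(\mathcal R)$, and $H$ is the routing matrix. For fixed $\vec y$ and $\nu>0$, take $\vec z=(\vec x,\vec c)$ and

$$F(\vec x)=\sum_sU_s\Big(\sum_vx_{sv}\Big)-\frac\nu2\|\vec x-\vec y\|^2,\qquad g_{ij}(\vec z)=\sum_{s,v}H^{sv}_{ij}x_{sv}-c_{ij}.$$

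All four facts hold, since $\vec x=0$ is feasible. Thus, under (5), the path rates converge to the unique optimal rates of this problem. This is [1, Proposition 4].

## 4 Special Cases

### 4.1 With Free Disposal

In both radio models of [1, Section 4], switching some links off does not slow down the others. That is, for each $\vec r\in\mathcal R$ and each subset $B$ of its support, some $\vec r\,'\in\mathcal R$ has support $B$ and is at least $\vec r$ on $B$.

This property implies free disposal. First, the box $[0,\vec r\,]$ lies in $\mathrm{Co}(\mathcal R)$ for every $\vec r\in\mathcal R$, by induction on the size of the support. Indeed, each vertex of the box other than $\vec r$ lies in a box $[0,\vec r\,']$ with $\vec r\,'\in\mathcal R$ of smaller support. It follows that multiplying the coordinates by fixed factors in $[0,1]$ maps $\mathcal R$, and hence $\mathrm{Co}(\mathcal R)$, into $\mathrm{Co}(\mathcal R)$. All of Proposition 1 therefore holds for these two models.

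Even here $\Phi$ can be unbounded. If node $i$ is not a source and has no outgoing link, then raising $q_i^d$ never increases $D$.

### 4.2 Without Free Disposal

The following examples satisfy all the assumptions of Section 2. Each has a single user, located at node 1, with $U(x)=x-x^2/2$ on $[0,1]$. We omit the superscript for the only destination.

**Example 1 ($\Phi$ is empty).** The destination is node 3, the links are $(1,2)$ and $(2,3)$, and $\mathcal R=\{(a,a-a^2):0\le a\le1\}$. Every point of $\mathrm{Co}(\mathcal R)$ satisfies $r_{23}\le r_{12}-r_{12}^2$. The constraints $x\le r_{12}\le r_{23}$ then force $x=0$, so $F^*=0$. However, for any $\vec q\ge 0$, the choice $x=r_{12}=a$, $r_{23}=a-a^2$ gives

$$D(\vec q)\ge a-(\tfrac12+q_2)a^2>0$$

for small $a>0$. The infimum $F^*=0$ is not attained.

**Example 2 ($\Phi$ is nonempty, but is not approached).** Nodes $1,\dots,4$ are linked in both directions to the destination, node 5. Let $\mathcal R$ consist of the $\vec r\in[0,1]^8$ whose vector of net outflows $c_i=r_{i5}-r_{5i}$ lies on one of the curves

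$$(-\sigma^4/4,\ \sigma,\ -\sigma,\ 0),\quad|\sigma|\le1,\qquad\text{or}\qquad(-\sigma^3,\ 0,\ 0,\ \sigma^2),\quad0\le\sigma\le1.$$

Problem (3) maximizes $\vec q^{\,T}\vec c$ over these curves. We have $D\ge0$ and $D(1,0,0,0)=0$, so $\Phi$ is nonempty. The second curve shows that $D(\vec q)>0$ whenever $q_4>0$. Hence $q_4=0$ on $\Phi$.

Let $u_0=1$, and define $u_{t+1}>u_t$ and $h_t$ by

$$u_{t+1}-u_t=\frac{u_t^{-1}+u_{t+1}^{-1}}{8u_t^2},\qquad h_t=\frac{u_t^{2/3}}{2}\big(u_t^{-1}+u_{t+1}^{-1}\big).$$

Then $u_t\to\infty$, since otherwise its increments would be bounded away from zero. Also $u_{t+1}-u_t\le h_t\le u_t^{-1/3}$, so (5) holds. Consider

$$\vec q(t)=\Big(u_t,\ \ 1+\frac{(-1)^t}{2u_t},\ \ 1-\frac{(-1)^t}{2u_t},\ \ 1\Big).$$

At this point the user sends nothing, because $u_t\ge U'(0)$. On the first curve, the maximum of (3) is $\frac34u_t^{-5/3}$, attained at $\sigma=(-1)^tu_t^{-2/3}$. On the second curve it is only $\frac4{27}u_t^{-2}$. Substituting the maximizer into (4) gives exactly $\vec q(t+1)$. Thus $\vec q(t)$ is a trajectory of the algorithm, and $\rho(\vec q(t),\Phi)\ge1$ for all $t$.

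## 5 Conclusion

We have derived strong duality and the convergence of the user rates in the algorithm of Lin and Shroff from a single distance inequality. For any feasible instance with stepsizes satisfying (5), the rates converge whether or not optimal implicit costs exist. Under free disposal, or when $\Phi$ is nonempty and bounded, the costs also approach $\Phi$, and the queues are bounded for every constant stepsize. The examples show that the claim about the costs does not follow from the nonemptiness of $\Phi$ alone.

## Appendix

## A Proof of Proposition 1

The function $D$ is a maximum of affine functions whose slopes have norm at most $G$. It is therefore convex and $G$-Lipschitz. Since $\vec g(\vec z^{\,*})\le0$,

$$D(\vec q)\ge L(\vec z^{\,*},\vec q)\ge F^*\quad\text{for all }\vec q\ge0. \tag{6}$$

Taking positive parts does not increase the distance to any $\vec p\ge0$. Moreover, $(\vec q(t)-\vec p)^T\vec g(\vec z(t))=L(\vec z(t),\vec p)-D(\vec q(t))$. Expanding the square in (4) thus gives, for all $\vec p\ge0$,

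$$\|\vec q(t+1)-\vec p\|^2\le\|\vec q(t)-\vec p\|^2+2h_t\Big[L(\vec z(t),\vec p)-D(\vec q(t))+\tfrac12G^2h_t\Big]. \tag{7}$$

We apply (7) first with an arbitrary $\vec p$, and then with the midpoint of two iterates.

**Lemma 1** *Under (5), $\liminf_tD(\vec q(t))\le F^*$.*

*Proof:* Take any real $\alpha<\liminf_tD(\vec q(t))$. Choose $\tau$ such that $D(\vec q(t))-\frac12G^2h_t\ge\alpha$ for all $t\ge\tau$. Let $S_T=\sum_{t=\tau}^{T-1}h_t$ and $\bar z_T=S_T^{-1}\sum_{t=\tau}^{T-1}h_t\vec z(t)\in Z$. Summing (7) and using the concavity of $L(\cdot,\vec p)$, we get

$$0\le\|\vec q(\tau)-\vec p\|^2+2S_T\big[L(\bar z_T,\vec p)-\alpha\big].$$

Let $\bar z=(\bar x,\bar R)\in Z$ be a limit point of $\bar z_T$. Since $S_T\to\infty$,

$$F(\bar x)-\vec p^{\,T}\vec g(\bar z)\ge\alpha\quad\text{for all }\vec p\ge0.$$

Letting one coordinate of $\vec p$ grow at a time shows that $\vec g(\bar z)\le0$. Taking $\vec p=0$ then gives $\alpha\le F(\bar x)\le F^*$. *Q.E.D.*

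**Lemma 2** *If $\tau<T$ and $h_t\le h$ for $\tau\le t<T$, then $D(\vec q(T))\le D(\vec q(\tau))+3\cdot2^nG^2h$.*

*Proof:* Let $\eta=G^2h$. Each step between $\tau$ and $T$ moves $\vec q$ by at most $Gh$, and so changes $D$ by at most $\eta$. Suppose that the claim fails. Then $D(\vec q(T))$ exceeds all the levels

$$\ell_k=D(\vec q(\tau))+3k\eta,\qquad k=0,1,\dots,2^n.$$

Let $t_k$ be the last time in $[\tau,T]$ at which $D(\vec q(t_k))\le\ell_k$. Then $t_k<T$, and

$$D(\vec q(t))>\ell_k-\eta\quad\text{for }t_k\le t\le T.$$

Two of the $2^n+1$ vectors $\vec q(t_k)-\vec q(T)$ lie in the same closed orthant of $\mathbb R^n$. Call their indices $j<k$, and let $\vec p=\frac12(\vec q(t_j)+\vec q(t_k))$. Then

$$\|\vec q(T)-\vec p\|^2-\|\vec q(t_k)-\vec p\|^2=\big(\vec q(t_j)-\vec q(T)\big)^T\big(\vec q(t_k)-\vec q(T)\big)\ge0. \tag{8}$$

On the other hand, by convexity,

$$L(\vec z(t),\vec p)\le D(\vec p)\le\tfrac12(\ell_j+\ell_k)\le\ell_k-\tfrac32\eta.$$

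So the bracket in (7) is negative for $t_k\le t<T$. Each of these steps moves strictly closer to $\vec p$, which contradicts (8). *Q.E.D.*

**Proof of part a):** Apply Lemma 1 with $h_t=1/(t+1)$, and combine it with (6).

**Proof of part b):** Let

$$\Delta(\vec x)=2F\big(\tfrac12(\vec x+\vec x^{\,*})\big)-F(\vec x)-F(\vec x^{\,*}).$$

This function is continuous, and by strict concavity it is positive except at $\vec x^{\,*}$. Let $\vec q\ge0$, and let $\vec z=(\vec x,\vec R)$ solve (2) and (3). By the linearity of $\vec g$ and by (6),

$$2D(\vec q)\ge2L\big(\tfrac12(\vec z+\vec z^{\,*}),\vec q\big)=L(\vec z,\vec q)+L(\vec z^{\,*},\vec q)+\Delta(\vec x)\ge D(\vec q)+F^*+\Delta(\vec x).$$

Hence

$$\Delta(\vec x)\le D(\vec q)-F^*. \tag{9}$$

If $\vec q\in\Phi$, the right side is zero by part a), so $\vec x=\vec x^{\,*}$.

**Proof of part c):** Let $\epsilon>0$. By Lemma 1, there is a time $\tau$ such that $D(\vec q(\tau))\le F^*+\epsilon$ and $h_t\le\epsilon$ for all $t\ge\tau$. By (6) and Lemma 2,

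$$F^*\le D(\vec q(T))\le F^*+(1+3\cdot2^nG^2)\,\epsilon\quad\text{for all }T>\tau.$$

Thus $D(\vec q(t))\to F^*$. By (9), the bounded sequence $\vec x(t)$ has no limit point other than $\vec x^{\,*}$.

**Proof of part d):** Take any stepsizes satisfying (5). By Proposition 2, whose proof does not use this part, $\vec q(t)$ is bounded. By part c), (6) and the continuity of $D$, all its limit points lie in $\Phi$. Hence $\Phi$ is nonempty and $\rho(\vec q(t),\Phi)\to0$. *Q.E.D.*

## B Proof of Proposition 2

**When $\Phi$ is nonempty and bounded:** Pick $\vec p\in\Phi$ and $\lambda>0$ such that $\Phi$ lies in the open ball of radius $\lambda$ about $\vec p$. On the compact set $\{\vec q\ge0:\|\vec q-\vec p\|=\lambda\}$, we have $D\ge D(\vec p)+\gamma$ for some $\gamma>0$. By convexity, $D(\vec q)\ge D(\vec p)+\gamma\|\vec q-\vec p\|/\lambda$ for all $\vec q\ge0$ outside the ball. Lemma 2 with $\tau=0$ bounds $D(\vec q(t))$, so $\vec q(t)$ is bounded.

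**Under free disposal:** We use two properties of the algorithm.

- A user sends nothing when the cost at its source exceeds $K$, because its objective in (2) is then strictly decreasing.
- If $q_i^d(t)<q_j^d(t)$, then $r^d_{ij}(t)=0$. Otherwise, setting this rate to zero would be feasible and would improve (3).

Let $b=Gh$, which bounds the change of each cost in one step. Let $a_k=K+3b(n+1-k)$ for $k=1,\dots,n$. Index the queues by $m$, and define

$$W(\vec q)=\max_A\Big[\sum_{m\in A}q_m-(a_1+\dots+a_{|A|})\Big],$$

where $A$ ranges over all sets of queues, including the empty set. Then $W(\vec q(0))=0$. We claim that $W(\vec q(t+1))\le W(\vec q(t))$.

Let $A$ attain the maximum at time $t+1$, and let $k=|A|$. It suffices to show that the total cost of $A$ did not increase from $t$ to $t+1$. We may assume $k\ge1$. Neither deleting a queue from $A$ nor adding one increases the bracket, so

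$$q_m(t+1)\ge a_k\ \text{ for }m\in A,\qquad q_m(t+1)\le a_k-3b\ \text{ for }m\notin A.$$

At time $t$, every cost in $A$ was therefore at least $a_k-b>K\ge0$, and every cost outside $A$ was at most $a_k-2b$. By the two properties above, no data entered $A$ from a user, from a queue outside $A$, or from a destination (whose cost is zero). Transfers within $A$ cancel, so $\sum_{m\in A}g_m(\vec z(t))\le0$. The projection in (4) is inactive on $A$, because these costs are positive at time $t+1$. This proves the claim.

Hence $W(\vec q(t))\le0$ for all $t$. Taking $A=\{m\}$ gives $q_m(t)\le a_1=K+3nGh$. *Q.E.D.*
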